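# Online Convex Optimization with Hidden Curvature: Near-Optimal Rates and the Value of a Second Gradient

Claude

*Autonomous unpublished manuscript*

## Abstract

We study online convex optimization when the loss of round $t$ has its own strong-convexity modulus $\mu_t\ge0$, which is never revealed. A learner that is told the moduli has regret of order $\sum_t G^2/(\mu_1+\dots+\mu_t)$. We introduce Secant-Anchor, a deterministic method that attains this benchmark within a factor $O(\log^3N)$ over $N$ rounds, for every sequence of moduli and every known discount. It makes two subgradient queries per round and never revisits an old loss. Its regret is polylogarithmic whenever cumulative curvature grows linearly, even if most losses are linear. Earlier bounds for first-order methods with hidden moduli give order $\sqrt N$ in that case.

The second query cannot be dropped: every deterministic one-gradient learner loses a factor $N^{1/8}/\log N$. Even with many queries, a factor $\log N$ is unavoidable, and hiding the discount as well makes the loss polynomial. For a constant hidden modulus $\mu$ and memory $H$, the optimal steady-state discounted regret is $\Theta(G^2\mu^{-1}\log\log H)$ with one gradient, even with randomization, and $O(G^2/\mu)$ with two.

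## 1 Introduction

Curvature in a stream of losses is rarely uniform. A penalty may be applied in some rounds only, and an informative batch may be followed by a long run of degenerate ones. Such a stream is still easy when the moduli are announced. Gradient descent with step $1/M_t$, where $M_t=\sum_{s\le t}\mu_s$, has regret at most $\frac12\sum_tG^2/M_t$ (Bartlett et al., 2007). A first-order oracle does not announce $\mu_t$, however. In high dimension it cannot be used to measure $\mu_t$ either, because a single flat direction escapes any moderate number of queries. We ask how much of the guarantee survives.

Universal algorithms answer this question when all rounds share one modulus (van Erven & Koolen, 2016; Cutkosky & Orabona, 2018; Wang et al., 2019). Their bounds grow like $\sqrt k$ when $k$ rounds are merely convex (Kamijima & Ito, 2024), wherever those rounds occur. Our starting point is the work of Anonymous (2026) on a different hidden quantity, the evaluation discount. With a known constant modulus, that paper finds that hiding the discount costs $\Theta(\log\log N)$ at a fixed endpoint, and that one gradient is as good as full feedback. Both conclusions change when curvature is hidden.

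Three obstacles arise. First, gradients at the played points are consistent with many curvature sequences, which place the best comparator in different locations. Second, a measured secant curvature is only an upper bound on $\mu_t$, whereas step-size rules need a lower bound. Third, the total curvature is unknown, so many scales must share one extra query.

The key observation is that the moduli need not be estimated. Write $g_t=g_t(x_t)$ for the subgradient at the played point, and let
$$h_t(u)=f_t(u)-f_t(x_t)-\langle g_t,u-x_t\rangle\ \ge 0. \tag{1}$$
Regret is linearized regret minus $\sum_th_t(u)$. A dangerous comparator is therefore an approximate common zero of the functions $h_t$. A difference of two gradients of $f_t$ is a subgradient of $h_t$, and constant-step descent on these functions locates such a zero, whichever rounds carry the curvature. A parameter-free linear learner centered there does the rest.

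**Table 1.** Comparison with earlier work, for $G=D=1$. The benchmark $B$ and the function $K_T$ are defined in Section 3.

| | Curvature | Gradients | Regret |
|---|---|---|---|
| Bartlett et al. (2007) | varying, revealed | 1 | $O(B)$ |
| Wang et al. (2019) | constant, hidden | 1 | $O(\mu^{-1}\log N)$ |
| Kamijima & Ito (2024) | constant outside $k$ rounds, hidden | 1 | $\tilde O(\mu^{-1}+\sqrt k)$ |
| Anonymous (2026), hidden discount | constant, revealed | 1 | $\mu^{-1}(K_N/2+\Theta(\log\log N))$ |
| **This paper** | **varying, hidden** | **2** | $O(B\log^3N)$ |
| **This paper**, discounted | constant, hidden | 2 | $O(K_T/\mu)$ |

The contributions are as follows.

- Two gradients per round recover the revealed-curvature benchmark within $O(\log^3N)$, in every dimension and on every loss sequence (Theorem 1).
- A deterministic learner with one gradient loses a polynomial factor (Theorem 2). With many gradients a logarithmic factor remains necessary, and an unknown discount costs a polynomial factor (Theorem 3).
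- For constant curvature under discounting, one gradient costs $\Theta(\log\log H)$ and a second gradient removes this cost (Theorems 4 and 5).

## 2 Related Work

### 2.1 Cumulative Curvature as a Benchmark

Logarithmic regret for a known modulus is due to Hazan et al. (2007). Bartlett et al. (2007) allow arbitrary revealed moduli and add regularization online, which interpolates between logarithmic and square-root regret. Follow-the-leader benefits from cumulative curvature without being told the moduli, but it optimizes over all past losses (Kakade & Shalev-Shwartz, 2008). Charikar et al. (2026) develop a curvature-adaptive perturbed leader. Our learner sees each loss through two subgradients and then discards it.

### 2.2 Universal and Parameter-Free Methods

MetaGrad and Maler aggregate a grid of curvature guesses from one gradient (van Erven & Koolen, 2016; Wang et al., 2019). Zhang et al. (2022) give each guess its own gradient. Kamijima & Ito (2024) allow exceptional rounds, and Asgari (2026) gives bounds in terms of the total shortfall from a reference modulus. These measures do not depend on where the flat rounds occur, although flat rounds are harmless once enough curvature has accumulated.

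Centering a parameter-free learner at an estimate of the comparator is an idea of Cutkosky & Boahen (2017) and Cutkosky & Orabona (2018), who use averages of past decisions. We use the direction–magnitude reduction of the latter paper and the constraint reduction of Cutkosky (2020). The new ingredient is the construction of the center. Its last step adapts the scale-selection principle of Lepski (1990).

### 2.3 Discounting and Adaptation Costs

W. Yang et al. (2026) and S. Yang et al. (2026) obtain regret bounds that hold for many discounts at once. Anonymous (2026) identifies the benchmark $G^2K_T(\lambda)/(2\mu)$, which is bounded in steady state. This makes visible adaptation costs that the usual $\log T$ term conceals. Iterated logarithms are also known to arise in stochastic adaptation (Carmon & Hinder, 2022; 2024). Our randomized lower bounds use the hidden-direction device of oracle complexity (Nemirovski & Yudin, 1983; Woodworth & Srebro, 2016). Theorem 3(a) combines it with the argument of Streeter & McMahan (2012).

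## 3 Regret under Hidden Curvature

### 3.1 Notation

The set $\mathcal X\subset\mathbb R^d$ is compact and convex, with Euclidean diameter $D>0$ and projection $\Pi_{\mathcal X}$. The horizon is $N\ge2$, and $\Lambda=\log(2N)$. We write $[a]_+=\max\{a,0\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences. For $\lambda\in(0,1]$, put
$$S_t=\sum_{s\le t}\lambda^{t-s},\qquad K_T(\lambda)=\sum_{t\le T}\frac{\lambda^{T-t}}{S_t}.$$
For $\lambda<1$, the memory is $H=(1-\lambda)^{-1}$.

### 3.2 Task Definition and Benchmark

With $w_t=\lambda^{T-t}$, the regret against $u\in\mathcal X$ is
$$R_T^\lambda(u)=\sum_{t\le T}w_t\big(f_t(x_t)-f_t(u)\big).$$
The case $\lambda=1$ is ordinary static regret. The revealed-curvature benchmark is
$$B_T(\lambda)=GD+\frac12\inf_{\sigma>0}\Big\{\sigma D^2+\sum_{t\le T}\frac{w_t^2G^2}{\sigma+\sum_{s\le t}w_s\mu_s}\Big\}. \tag{2}$$
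A learner has *price* $\rho$ at $\lambda$ if $\mathbb E R_N^\lambda(u)\le\rho B_N(\lambda)$ for every fixed admissible sequence $(f_t,\mu_t)_{t\le N}$ and every $u$. The expectation is over the learner's randomness.

### 3.3 Assumptions

**Assumption 1 (Round-dependent curvature).** The oracle returns $g_t(x)$ with $\|g_t(x)\|\le G$. For some $\mu_t\ge0$ and all $x,y\in\mathcal X$,
$$f_t(y)\ge f_t(x)+\langle g_t(x),y-x\rangle+\tfrac{\mu_t}2\|y-x\|^2 .$$

**Assumption 2 (Feedback).** A $q$-gradient learner commits to $x_t$, observes $g_t(x_t)$, and may query $g_t$ at $q-1$ further points of $\mathcal X$. It cannot query earlier losses.

**Assumption 3 (Available information).** The learner knows $\mathcal X$, $G$ and $N$, and receives no information about the moduli beyond its queries. It knows $\lambda$, except in Theorem 3(b).

Algorithms and upper-bound proofs use units in which $G=D=1$. The rescaling $f\mapsto f(D\,\cdot)/(GD)$ gives the general case.

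## 4 Algorithm: Locating the Comparator with Secants

A *probe toward* $z\in\mathcal X$ queries the midpoint $y_t=(x_t+z)/2$ and records
$$e_t=g_t(y_t)-g_t,\qquad \nu_t=\min\Big\{2,\ \frac{\langle e_t,y_t-x_t\rangle}{\|y_t-x_t\|^2}\Big\}, \tag{3}$$
with $\nu_t=2$ if $z=x_t$. Lemma 1 shows that $\nu_t\ge\mu_t$ and that, for every $u\in\mathcal X$,
$$\langle e_t,z-u\rangle\ge\tfrac{\nu_t}4\|z-x_t\|^2-h_t(u). \tag{4}$$
A step along $-e_t$ therefore makes observable progress toward every comparator, except at a cost $h_t(u)$ that is subtracted from the regret. Overestimating the curvature does no harm in (4).

The method keeps $J=\lceil\log_2N\rceil+1$ *scouts* $z_j$, with constant steps $\eta_j=2^{-j}$ for $0\le j<J$. Priorities $q_j$ share the probe among them. Time is divided into blocks with budgets and slopes
$$V_k=4^{k+1}\Lambda,\qquad s_k=3\sqrt{V_k\Lambda}\qquad(k\ge0),$$
and we set $V_{-1}=0$. At the start of a block the scouts determine an *anchor*, around which a linear learner plays.

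**Algorithm 1 (Secant-Anchor).** Fix $x_\circ\in\mathcal X$. Set $z_j=x_\circ$ and $q_j=1$ for all $j$, and set $U=0$, $k=-1$. In round $t$:

1. *Anchor.* If $U+1>V_k$, open a new block as follows. Increase $k$ by one and set $a=x_\circ$. For $j=J-1,\dots,0$ in this order, project $a$ onto the ball with center $z_j$ and radius $6\eta_js_k$. Set $b=e^{-\Lambda}$ and $p=0\in\mathbb R^d$.
2. *Play.* Put $\tilde x_t=a+bp$. Play $x_t=\Pi_{\mathcal X}(\tilde x_t)$ and observe $g_t$.
3. *Probe.* Put $d_j=\|z_j-x_t\|$ and choose $j_t\in\arg\max_jq_jd_j^2$. Probe toward $z_{j_t}$.
4. *Update the scouts.* Set $z_{j_t}\leftarrow\Pi_{\mathcal X}(z_{j_t}-\eta_{j_t}e_t)$. For every $j$, set
$$q_j\leftarrow\max\Big\{1,\ q_j\Big(1+\frac{\nu_td_j^2}4\Big(\frac1J-\mathbf 1\{j=j_t\}\Big)\Big)\Big\}.$$
5. *Update the linear learner.* Let $n_t$ be the unit vector along $\tilde x_t-x_t$, or zero if these points coincide. Put $\tilde g_t=g_t+[-\langle g_t,n_t\rangle]_+n_t$. Set $b\leftarrow b(1-2^{-k-1}\langle\tilde g_t,p\rangle)$. Then replace $p$ by the projection of $p-\tilde g_t/\sqrt{V_k}$ onto the unit ball.
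6. *Advance the budget.* Add $\gamma_t^2$ to $U$, where $\gamma_t=\max\{\|g_t\|,\|g_t(y_t)\|\}$.

The anchor is a convex combination of feasible points, so it is feasible. A round uses two subgradients, two projections onto $\mathcal X$, and $O(d\log N)$ further work and memory.

## 5 Main Results

Complete proofs are in the appendices.

### 5.1 What Revealed Curvature Provides

For fixed $\sigma$, gradient descent on $w_tf_t$ with step $1/(\sigma+\sum_{s\le t}w_s\mu_s)$ has regret at most half the braced expression in (2). This is the analysis of Bartlett et al. (2007). For a constant modulus and $\sigma\downarrow0$, it becomes the benchmark $G^2K_T(\lambda)/(2\mu)$ of Anonymous (2026).

### 5.2 Two Gradients Recover the Benchmark

**Theorem 1.** *Under Assumptions 1–3, Algorithm 1 satisfies, simultaneously for all $T\le N$, $u\in\mathcal X$ and $\sigma>0$,*
$$R_T^1(u)\le\sigma D^2+C\Lambda^3\sum_{t\le T}\frac{\gamma_t^2}{\sigma+M_t}+CGD\Lambda^2 .$$
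*The bound holds on every path, including when $f_t$ is chosen after $x_t$.*

**Corollary 1.** *For every known $\lambda\in(0,1]$, a deterministic two-gradient learner has price $O(\log^3N)$. If $M_t\ge\mu t^\beta$ for all $t$, with unknown $\mu>0$ and $\beta\in(0,1]$, then Algorithm 1 has regret $O(G^2\mu^{-1}T^{1-\beta}\log^4N)$.*

For example, suppose one percent of every prefix is $\mu$-strongly convex and all other losses are linear. The regret is polylogarithmic, although the curved rounds are never identified.

Beyond convexity, the proof uses only $\mu_t\le\nu_t$ and $\mu_t\|x_t-u\|^2\le2h_t(u)$. Curvature is thus needed along just two segments per round, from the played point to the probe and to the comparator.

### 5.3 Lower Bounds: the Price Depends on the Feedback

**Theorem 2 (One gradient: polynomial price).** *Let $\mathcal X=[0,1]$, $G=2$ and $\lambda=1$. For large $N$, every deterministic one-gradient learner has price at least $cN^{1/8}/\log N$. Linear and quadratic losses suffice.*

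The adversary holds the learner first near $0$ and then near $1$. Either phase could have been the curved one. Ruling out one explanation requires leaving the current minimizer, and the learner cannot afford this because the remaining rounds might all be curved. A long linear phase then exploits the ambiguity.

**Theorem 3 (Many gradients).** *Let $\mathcal X$ be the unit ball in dimension $d\ge N^3$, let $G=3$, and let $N$ be large. Consider any randomized $N$-gradient learner.*

*(a) Its price at $\lambda=1$ is at least $c\log N$.*

*(b) There is a discount $\lambda_N<1$, depending only on $N$, with the following property. If the learner is not told the discount and has price $\rho$ at both $1$ and $\lambda_N$, then $\rho\ge cN^{1/6}/\log^{3/2}N$.*

The optimal two-gradient price therefore lies between orders $\log N$ and $\log^3N$. Part (b) shows that the discount must be known in Corollary 1. It contrasts with the $\log\log N$ cost of a hidden discount under known constant curvature.

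### 5.4 Constant Curvature, and the Exact Order of the Cost

**Theorem 4.** *Let $\lambda<1$, and suppose $\mu_t\ge\mu>0$ for an unknown $\mu$. There are deterministic learners such that, for all $T$ and $u$,*
$$R_T^\lambda(u)\le\frac{G^2}\mu\big(9K_T(\lambda)+8\log(3+\log_2H)\big)\quad\text{with one gradient},$$
$$R_T^\lambda(u)\le\frac{G^2}\mu\big(9K_T(\lambda)+520\big)\quad\text{with two gradients}.$$

**Theorem 5.** *Let $H$ be a large integer, $\lambda=1-1/H$ and $N\ge5H$. Let $\mathcal X$ be the unit ball in dimension $d\ge H\log N$, and let $G=3$. For every randomized one-gradient learner there are $\mu>0$, a fixed sequence of smooth $\mu$-strongly convex losses, and $u\in\mathcal X$ with*
$$\mathbb E R_N^\lambda(u)\ge c\,\frac{G^2}\mu\log\log H .$$

When $N\ge8H\log N$, one has $K_N(\lambda)\le2$ (Anonymous, 2026, Lemma 10). In this steady state, Theorem 5 matches the one-gradient bound of Theorem 4. The iterated logarithm paid by aggregating curvature guesses is therefore necessary, and one extra query removes it.

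## 6 Conclusion

Cumulative curvature can be exploited without being revealed or estimated. Two gradients per round suffice up to a polylogarithmic factor, while deterministic learners with one gradient lose a polynomial factor. For constant curvature under discounting, the one-gradient cost is exactly of order $\log\log H$.

We have not determined the exact power of the logarithm in Theorem 1, or whether randomization can replace the second gradient for varying moduli against an oblivious adversary. Theorems 3 and 5 use high dimension and leave fixed dimension open.

## A Auxiliary Lemmas

**Lemma 1.** *Let $G=D=1$. Then $h_t(u)\ge\frac{\mu_t}2\|u-x_t\|^2$. Every probe satisfies $\mu_t\le\nu_t\le2$ and (4).*

*Proof.* The first claim is Assumption 1. Adding that assumption at two points gives
$$\langle g_t(y)-g_t(x),y-x\rangle\ge\mu_t\|y-x\|^2.$$
A pair of points at distance one shows $\mu_t\le2$. The pair $(x_t,y_t)$ then shows $\mu_t\le\nu_t$.

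The vector $e_t$ is a subgradient of $h_t$ at $y_t$, and $h_t(y_t)\ge0$. Hence $\langle e_t,u-y_t\rangle\le h_t(u)$. Also $z-y_t=y_t-x_t$, so $\langle e_t,z-y_t\rangle\ge\nu_t\|z-x_t\|^2/4$. Subtracting proves (4). ∎

The randomized lower bounds use the unit ball, with $G=3$ and $D=2$. Let $v$ be uniform on $\{\pm d^{-1/2}\}^d$. For $\mu\in[0,1]$ and $\delta>0$, define
$$\varphi_{v,\mu}(x)=\tfrac12\|x\|^2-\tfrac{1-\mu}2[\langle v,x\rangle-\delta]_+^2 .$$
This function is nonnegative, $\mu$-strongly convex and $1$-smooth. Its gradient has norm at most one on the ball, and
$$\varphi_{v,\mu}(rv)\le\delta r+\tfrac\mu2r^2\qquad(0\le r\le1). \tag{5}$$
In the *masked run* of a learner, each query $x$ to $\varphi_{v,\mu}$ receives the answer $x$, as if the loss were $\frac12\|x\|^2$. Regret is still computed with the true losses.

**Lemma 2.** *Suppose $\varphi_{v,\mu}$ is queried at most $Q$ times, all before any other loss depends on $v$. Then the expected regrets of the true and masked runs differ by at most $12NQe^{-d\delta^2/2}$, also when the comparator depends on $v$.*

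*Proof.* In the masked run these queries are independent of $v$. By Hoeffding's inequality they all satisfy $\langle v,x\rangle<\delta$, except with probability $Qe^{-d\delta^2/2}$. When they do, the two runs coincide, by induction over the queries. Each regret lies in $[-6N,6N]$. ∎

## B Proofs for Section 5.2

Take $G=D=1$, and fix $T$ and $u$. Put $U_t=\sum_{s\le t}\gamma_s^2$ and
$$Z=\sum_{t\le T}h_t(u),\qquad Z_j=\sum_{t\le T}\Big(2\cdot\mathbf 1\{j_t=j\}+\frac1{4J}\Big)h_t(u).$$
Then
$$R_T^1(u)=\sum_{t\le T}\langle g_t,x_t-u\rangle-Z,\qquad \sum_jZ_j=\tfrac94Z. \tag{6}$$
We consider only blocks opened by time $T$. Block $k$ starts in round $\tau_k$ and has anchor $a_k$. Write $m_k=M_{\tau_k-1}$. Since $\gamma_t\le1$, we have $U_t\le V_k$ throughout block $k$.

**Lemma 3 (Linear learner).** *Over any initial part of block $k$,*
$$\sum_t\langle g_t,x_t-u\rangle\le 2^k/N+s_k\|a_k-u\|.$$

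*Proof.* By construction, $\|\tilde g_t\|\le\|g_t\|$ and $\langle\tilde g_t,n_t\rangle\ge0$. The projection property gives $\langle n_t,x_t-u\rangle\ge0$. Therefore $\langle g_t,x_t-u\rangle\le\langle\tilde g_t,\tilde x_t-u\rangle$.

Write $u=a_k+rw$ with $\|w\|=1$ and $0\le r\le1$, and put $c_t=\langle\tilde g_t,p_t\rangle$. Then
$$\langle\tilde g_t,\tilde x_t-u\rangle=c_t(b_t-r)+r\langle\tilde g_t,p_t-w\rangle .$$
By the standard projected-gradient bound, the last terms sum to at most $r\sqrt{V_k}$.

Let $\theta=2^{-k-1}=\sqrt{\Lambda/V_k}$, and let $b'>0$ be the final value of $b$. The update gives $\theta\sum c_tb_t=e^{-\Lambda}-b'$. Since $\log(1-y)\ge-y-y^2$ for $|y|\le\frac12$, it also gives $-\theta\sum c_t\le\log b'+2\Lambda$. Using $r\log b'\le b'$,
$$\sum c_t(b_t-r)\le\theta^{-1}(e^{-\Lambda}+2r\Lambda)=2^k/N+2r\sqrt{V_k\Lambda}.$$
Add the two bounds and use $\Lambda\ge1$. ∎

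Call scout $j$ *ready* for block $k$ if $\eta_jm_k\ge16J\Lambda$. The algorithm does not know which scouts are ready.

**Lemma 4 (Localization).** *If scout $j$ is ready for block $k$, then at the start of that block*
$$\|z_j-u\|\le\sqrt{\eta_j(Z_j+\Lambda+1)}+\eta_js_k .$$

*Proof.* We first bound the priorities. Before the maximum with $1$ is taken, their sum changes by
$$\frac{\nu_t}4\Big(\frac1J\sum_iq_id_i^2-q_{j_t}d_{j_t}^2\Big)\le0 .$$
Only $q_{j_t}$ can fall below $1$, and it stays at least $\frac12$ because $\nu_td_{j_t}^2/4\le\frac12$. So the sum grows by at most $\frac12$ per round, and
$$1\le q_j\le J+N/2\le e^\Lambda .$$

Now fix $j$ and drop it from the notation. Let $I=\mathbf 1\{j_t=j\}$, and mark updated values by $+$. Inequality (4) and $\|e_t\|\le2\gamma_t$ give
$$\frac{\|z^+-u\|^2}\eta\le\frac{\|z-u\|^2}\eta-I\frac{\nu_td^2}2+2Ih_t(u)+4\eta\gamma_t^2. \tag{7}$$
For $0\le y\le\frac12$,
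$$\log(1+y/J-Iy)\ge\log(1+y/J)+I\log(1-y)\ge\frac y{2J}-2Iy .$$
Taking $y=\nu_td^2/4$ yields
$$-\log q^+\le-\log q-\frac{\nu_td^2}{8J}+I\frac{\nu_td^2}2. \tag{8}$$

Define the potential $\Psi=\|z-u\|^2/\eta-\log q$. Since $q\ge1$, we have $\|z-u\|^2\ge\eta\Psi$. By Lemma 1,
$$\nu_td^2\ge\mu_t\Big(\tfrac12\|z-u\|^2-\|x_t-u\|^2\Big)\ge\tfrac12\mu_t\eta\Psi-2h_t(u).$$
Adding (7) and (8) therefore gives, whether or not the scout was probed,
$$\Psi^+\le\Big(1-\frac{\eta\mu_t}{16J}\Big)\Psi+\Big(2I+\frac1{4J}\Big)h_t(u)+4\eta\gamma_t^2 .$$
The contraction factors lie in $(0,1]$, and initially $\Psi\le1/\eta\le e^\Lambda$. At the start of block $k$, readiness gives
$$\Psi\le e^{\Lambda-\eta m_k/(16J)}+Z_j+4\eta V_k\le1+Z_j+4\eta V_k .$$
Hence
$$\|z-u\|^2=\eta(\Psi+\log q)\le\eta(Z_j+\Lambda+1)+4\eta^2V_k.$$
Take square roots and use $2\sqrt{V_k}\le s_k$. ∎

**Lemma 5 (Anchors).** *With $1/0=\infty$,*
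$$\sum_ks_k\|a_k-u\|\le\frac9{10}Z+\frac25J(\Lambda+1)+\sum_k\min\Big\{s_k,\ \frac{384J\Lambda s_k^2}{m_k}\Big\}.$$

*Proof.* Put $\tilde Z_j=Z_j+\Lambda+1$ and
$$\epsilon_{j,k}=\Big[\sqrt{\eta_j\tilde Z_j}-5\eta_js_k\Big]_+.$$
By Lemma 4, the ball of a ready scout $j$ lies within distance $\epsilon_{j,k}$ of $u$.

Suppose some scout is ready for block $k$, and let $j^*$ be the largest ready index. All smaller indices are ready. Scout $J-1$ is never ready, because $\eta_{J-1}m_k\le2$. Thus scout $j^*+1$ exists and is not ready, so $\eta_{j^*}<32J\Lambda/m_k$.

After the projection onto ball $j^*$, the current point is within $12\eta_{j^*}s_k+\epsilon_{j^*,k}$ of $u$. For any closed convex set $A$, nonexpansiveness gives
$$\|\Pi_Aa-u\|\le\|a-u\|+\operatorname{dist}(u,A).$$
Applying this to the remaining projections yields
$$\|a_k-u\|\le12\eta_{j^*}s_k+\sum_j\epsilon_{j,k}.$$
Since also $\|a_k-u\|\le1$,
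$$s_k\|a_k-u\|\le\min\Big\{s_k,\frac{384J\Lambda s_k^2}{m_k}\Big\}+\sum_js_k\epsilon_{j,k}. \tag{9}$$
If no scout is ready, then $m_k<16J\Lambda$. The minimum then equals $s_k$, and (9) still holds.

For fixed $j$, the term $\epsilon_{j,k}$ vanishes unless $s_k<\frac15(\tilde Z_j/\eta_j)^{1/2}$. The slopes double with $k$, so
$$\sum_ks_k\epsilon_{j,k}\le\tfrac25\tilde Z_j.$$
Sum over $j$ and use (6). ∎

**Proof of Theorem 1.** A block $k\ge1$ opens only if $V_{k-1}<N$, so $\sum_k2^k/N\le2$. Also $J\le3\Lambda$. Combining (6) with Lemmas 3 and 5 cancels $Z$ and leaves
$$R_T^1(u)\le C\Lambda^2+\sum_k\min\{s_k,\ C\Lambda^2s_k^2/m_k\}. \tag{10}$$

Fix $\sigma>0$. For $k\ge1$, let $\beta_k$ be the sum of $\gamma_t^2/(\sigma+M_t)$ over block $k-1$. The sum of $\gamma_t^2$ over that block exceeds $V_{k-1}-1-V_{k-2}\ge V_k/8$. Moreover $M_t\le m_k$ there. Hence
$$\frac{s_k^2}{\max\{\sigma,m_k\}}\le\frac{18\Lambda V_k}{\sigma+m_k}\le144\Lambda\beta_k. \tag{11}$$

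By (11), the blocks with $m_k>\sigma$ contribute at most $C\Lambda^3\sum_k\beta_k$ to (10). The other blocks form an initial segment $0,\dots,k_0$ and contribute at most $2s_{k_0}$. If $k_0=0$, this equals $12\Lambda$. Otherwise (11) gives
$$2s_{k_0}\le\sigma+s_{k_0}^2/\sigma\le\sigma+144\Lambda\beta_{k_0}.$$
Finally, $\sum_k\beta_k\le\sum_{t\le T}\gamma_t^2/(\sigma+M_t)$. ∎

**Proof of Corollary 1.** Run Algorithm 1 on the losses $\lambda^{N-t}f_t$. Their moduli are $\lambda^{N-t}\mu_t$, and their subgradients have norm at most $\lambda^{N-t}G$. Theorem 1 gives the stated price. For the second claim, let $\sigma\downarrow0$ in Theorem 1. Then use $\sum_{t\le T}t^{-\beta}\le T^{1-\beta}(1+\log T)$ and $\mu\le\mu_1\le2G/D$. ∎

## C Proofs for Section 5.3

Throughout this appendix, $L=\log N$ and $N$ is large.

**Proof of Theorem 2.** Put
$$p=c_0N^{1/8},\qquad n=\lfloor N^{5/8}\rfloor,\qquad m=\lceil\sqrt{pn}\rceil,$$
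where $c_0$ is a small constant. Then $p\le m\le n$. Suppose the learner has price $\rho\le p/L$.

The adversary returns $g_t=x_t$ in phase A, which consists of the rounds $t\le n$. It returns $g_t=x_t-1$ in phase B, the next $n$ rounds. In the remaining phase C it returns signs. For any choice of $\mu_t\in\{0,1\}$, the losses
$$f_t(x)=g_t(x-x_t)+\tfrac{\mu_t}2(x-x_t)^2$$
are admissible and reproduce this run. We compare two choices.

- Instance 0 has $\mu_t=1$ exactly in phase A, and comparator $0$.
- Instance 1 has $\mu_t=1$ exactly for $t\le m$ and in phase B, and comparator $1$.

Any prefix can be completed with the losses $\frac12(x-u)^2$, which cannot decrease the regret against $u$. Let $\sigma\downarrow0$ in (2), and note that the curved rounds contribute a harmonic sum. For either instance and every $T$, this gives
$$R_T^1(u)\le5p+2\rho\sum_{t\le T:\ \mu_t=0}\frac1{M_t}. \tag{12}$$

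For instance 0 at $T=n$, (12) reads $\frac12\sum_Ax_t^2\le5p$. Hence $\sum_Ax_t\le\sqrt{10pn}$. The regret of instance 1 in phase A is then at least
$$-\sum_Ax_t-m/2\ge-4m.$$

For instance 1 at $T=2n$, (12) now gives
$$-4m+\tfrac12\sum_B(1-x_t)^2\le5p+2pn/m\le7m.$$
Thus $\sum_B(1-x_t)\le\sqrt{22mn}$. The regret of instance 0 is nonnegative in phase A, and in phase B it equals
$$-\sum_Bx_t(1-x_t)\ge-\sqrt{22mn}.$$
After $2n$ rounds, both regrets are therefore at least $-5\sqrt{mn}\ge-8c_0^{1/4}\sqrt N$.

Draw the signs of phase C independently and uniformly. Then
$$\mathbb E\max_{u\in\{0,1\}}\sum_Cg_t(x_t-u)=\tfrac12\mathbb E\Big|\sum_Cg_t\Big|\ge\tfrac12\sqrt{(N-2n)/3}\ge\tfrac14\sqrt N .$$
So for some sign sequence, one instance has regret at least $(\frac14-8c_0^{1/4})\sqrt N$. But (12) bounds both regrets by
$$7m+2pN/n\le7m+4c_0\sqrt N.$$
Since $m=o(\sqrt N)$, this is a contradiction for small $c_0$. ∎

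**Proof of Theorem 3.** Take $\delta=1/N$. With $Q\le N^2$ and $d\ge N^3$, the error in Lemma 2 is at most $1$.

*(a)* We may assume $\rho\le L$. Let $m=\lceil N^{3/4}\rceil$. In the first $\lfloor N/2\rfloor$ rounds, instance 0 uses $\frac12\|x\|^2$. Instance 1 uses that loss for $m$ rounds and $\varphi_{v,0}$ for the rest of this period. Afterwards both instances use $\xi_t\langle v,x\rangle$, for a sign sequence $\xi$. Their benchmarks are at most $CL$ and $CN^{1/4}$, respectively. The masked run on instance 1 is the run on instance 0.

In that run, let
$$F(\xi)=\mathbb E\sum_t\xi_t\langle v,x_t\rangle,$$
where the expectation is over $v$ and the learner. Instance 0 with comparator $0$ gives $F(\xi)\le CL^2$ for every $\xi$. Under uniform signs $F$ has mean zero, because $x_t$ is chosen before $\xi_t$ is seen. Markov's inequality applied to $CL^2-F$ gives
$$\mathbb P(F\le-N^{1/5})\le CL^2N^{-1/5}.$$

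For a small constant $c_1$, the standard lower bound on binomial tails gives
$$\mathbb P\Big(-\sum_t\xi_t\ge c_1\sqrt{NL}\Big)\ge N^{-1/10}.$$
Hence some $\xi$ in this event has $F(\xi)>-N^{1/5}$. Fix it, and take $u=rv$ with $r=c_1\sqrt{NL}/m\le1$. By (5) and Lemma 2, the expected regret on instance 1 is at least
$$F(\xi)+rc_1\sqrt{NL}-\tfrac12mr^2-N\delta r-1\ge cN^{1/4}L .$$
Dividing by the benchmark gives $\rho\ge cL$.

*(b)* Put $\omega=N^{-1/6}/L$ and $\lambda_N=\omega^{1/N}$. Set
$$n=\lceil N^{5/6}\rceil,\qquad m=\lceil N^{2/3}\rceil,\qquad m_0=\lceil\sqrt N/L\rceil,\qquad \ell=\lfloor N/L\rfloor.$$
The weights $w_t=\lambda_N^{N-t}$ lie in $[\omega,e\omega]$ for $t\le n+m$. They lie in $[1/e,1]$ for the last $\ell$ rounds.

Instance 0 begins with $n$ copies of $\frac12\|x\|^2$. Instance 1 begins with $m_0$ such copies, followed by $n-m_0$ copies of $\varphi_{v,0}$. Both continue with $m$ copies of $\frac12\|x-v\|^2$ and then with zero losses. In the last $\ell$ rounds both use $\xi_t\langle v,x\rangle$.

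Evaluate instance 0 at discount $\lambda_N$ against $0$, and instance 1 at discount $1$ against $v$. Their benchmarks are at most
$$C\Big(L+\frac N{\omega n}\Big)\qquad\text{and}\qquad C\Big(L+\frac n{m_0}+\frac Nm\Big),$$
and both are $O(N^{1/3}L)$. Before the last $\ell$ rounds, the learner's losses are nonnegative. The two regrets accumulated there are thus at least $-e\omega m/2$ and $-m_0/2-n\delta$, respectively. Both quantities are at least $-C\sqrt N/L$.

The masked run on instance 1 is again the run on instance 0. In this run let $\bar y_t=\mathbb E\langle v,x_t\rangle$, averaged over $v$ and the learner. It is a function of the earlier signs. The last $\ell$ rounds contribute the expected regrets
$$F_0=\sum_tw_t\xi_t\bar y_t,\qquad F_1=\sum_t\xi_t(\bar y_t-1).$$
Under uniform signs these are martingale sums with increments bounded by $2$. So $\mathbb EF_i=0$ and $\mathbb EF_i^4\le C\ell^2$.

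Since $y^2+(1-y)^2\ge\frac12$, some $i$ has $\mathbb EF_i^2\ge\ell/(4e^2)$. Hölder's inequality gives $\mathbb E|F_i|\ge c\sqrt\ell$. As $F_i$ has mean zero, $F_i(\xi)\ge c\sqrt\ell/2$ for some $\xi$. On that sequence, instance $i$ has expected regret at least $c\sqrt{N/L}$. Divide by its benchmark. ∎

## D Proofs for Section 5.4

**Proof of Theorem 4.** Take $G=D=1$. Let $\kappa_i=2^{1-i}$ for $0\le i\le I=\lceil\log_2(2H)\rceil$. If $\mu<\kappa_I$, every learner has regret at most $H\le1/\mu$. Otherwise let $i^*$ be the smallest index with $\kappa_{i^*}\le\mu$, so that $\kappa_{i^*}>\mu/2$.

*Base learners.* In round $t$, learner $i$ holds a point $z_{t,i}$ and is given the gradient at some point $y_{t,i}$. It takes a projected gradient step of size $1/(\kappa_iS_t)$ on
$$\ell_{t,i}(z)=\langle g_t(y_{t,i}),z-y_{t,i}\rangle+\tfrac{\kappa_i}2\|z-y_{t,i}\|^2 .$$
The gradient of $\ell_{t,i}$ has norm at most $3$, so
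$$\ell_{t,i}(z_{t,i})-\ell_{t,i}(u)\le\tfrac{\kappa_i}2\big[(S_t-1)\|z_{t,i}-u\|^2-S_t\|z_{t+1,i}-u\|^2\big]+\frac9{2\kappa_iS_t}.$$
The discounted sum telescopes, because $S_t-1=\lambda S_{t-1}$. Define
$$r_{t,i}=\langle g_t,x_t-y_{t,i}\rangle-\ell_{t,i}(z_{t,i}).$$
For $i=i^*$, Assumption 1 gives $f_t(u)\ge f_t(y_{t,i})+\ell_{t,i}(u)$. Convexity gives $f_t(x_t)-f_t(y_{t,i})\le\langle g_t,x_t-y_{t,i}\rangle$. Hence
$$R_T^\lambda(u)\le\frac{9K_T(\lambda)}\mu+\sum_{t\le T}\lambda^{T-t}r_{t,i^*}. \tag{13}$$

Write $c_i=\langle g_t,x_t-z_{t,i}\rangle$ and $d_i=\|x_t-z_{t,i}\|$, so that $|c_i|\le d_i\le1$. If $y_{t,i}=x_t$, then $r_{t,i}=c_i-\kappa_id_i^2/2$. If $y_{t,i}$ is the probe toward $z_{t,i}$, then (3) gives $r_{t,i}\le c_i-\nu_td_i^2/4$.

*Aggregation.* Both masters combine MetaGrad's tilted averaging with the forgetting update of Anonymous (2026). Take rates $\alpha_i>0$ and priors $\pi_i$ with $\sum\pi_i\le1$, and start from $q_i=\pi_i$. In each round, set $v_i=\pi_i^{1-\lambda}q_i^\lambda$ and play
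$$x_t=\frac{\sum_iv_i\alpha_iz_{t,i}}{\sum_iv_i\alpha_i}.$$
Then update $q_i\leftarrow v_ie^{\alpha_i\hat r_{t,i}}$, using upper bounds $\hat r_{t,i}\ge r_{t,i}$ specified below.

The prediction ensures $\sum v_i\alpha_ic_i=0$. We will check that each update satisfies $\sum q_i\le\sum v_i$. Hölder's inequality then keeps $\sum q_i\le1$. Unrolling $\log(q_i/\pi_i)$ shows that
$$\text{the discounted sum of }\hat r_{t,i}\text{ since initialization is at most }\alpha_i^{-1}\log(1/\pi_i). \tag{14}$$

*One gradient.* Use $y_{t,i}=x_t$, $\pi_i=1/(I+1)$, $\alpha_i=\kappa_i/4$ and $\hat r_{t,i}=r_{t,i}$. For $y=\alpha_ic_i\in[-\frac12,\frac12]$, we have
$$e^{\alpha_ir_{t,i}}\le e^{y-y^2}\le1+y.$$
This gives the mass inequality. Now (13) and (14) prove the first bound.

*Two gradients.* Maintain an index $k$, initially $0$. Aggregate the learners $i\ge k$ with
$$\pi_i=2^{-(i-k+1)},\qquad\alpha_i=\frac{\kappa_k}{32}\,2^{-(i-k)/2}.$$
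Probe toward a learner $i_t$ that maximizes $v_i\alpha_id_i^2$. That learner is given the probe, and all others are given $x_t$.

If $\nu_t<\kappa_k$, increase $k$ by one and reinitialize the master, keeping the base learners. If $k$ exceeds $I$, play arbitrarily from then on. If $\nu_t\ge\kappa_k$, update with
$$\hat r_{t,i}=c_i-\tfrac{\kappa_k}4d_i^2\,\mathbf 1\{i=i_t\}.$$
Here $|\hat r_{t,i}|\le\frac32d_i$ and $\sum\alpha_i\le\kappa_k/9$. Using $e^y\le1+y+y^2$ for $y\le1$,
$$\sum_iq_i-\sum_iv_i\le\Big(-\frac{\kappa_k}4+\frac94\sum_i\alpha_i\Big)\max_iv_i\alpha_id_i^2\le0 .$$

Since $\nu_t\ge\mu\ge\kappa_{i^*}$, the index $k$ never exceeds $i^*$. There are thus at most $i^*\le1/\kappa_{i^*}$ reset rounds, and $r_{t,i^*}\le1$ in each. Apply (14) between resets, and write $l=i^*-k$. The sum in (13) is at most
$$\frac1{\kappa_{i^*}}\Big(1+32\log2\sum_{l\ge0}(l+1)2^{-l/2}\Big)\le\frac{260}{\kappa_{i^*}}\le\frac{520}\mu. \qquad ∎$$

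**Proof of Theorem 5.** Suppose $\mathbb ER_N^\lambda(u)\le A/\mu$ for every $\mu$, every admissible smooth $\mu$-strongly convex sequence, and every $u$. We may assume $1\le A\le\log H$.

Call the last $n=5H$ rounds the window. Its weights $w_t=\lambda^{N-t}$ are at least $4^{-5}$ and have total $W\in[H/2,H]$. The earlier rounds have total weight $W_0\le W/100$. Define $\varepsilon>0$ by $\varepsilon^2W=200A$, and set $\delta=\varepsilon$. Consider the moduli $\mu=4^i\varepsilon$, $i\ge0$, that are at most $n^{-1/6}$. There are at least $c\log H$ of them.

*The instances.* For each such $\mu$, use $\varphi_{v,\mu}$ before the window. Inside the window, use
$$f_t(x)=\tfrac12\|x-\langle v,x\rangle v\|^2+\tfrac\mu2\langle v,x\rangle^2+(\xi_t-\varepsilon)\langle v,x\rangle .$$
The $\xi_t$ are independent, with density $\psi(\xi)$ proportional to $[1-\xi^2]_+^4$. Every realization is admissible. Let $P_\mu$ be the law of the masked run, and write $y_t=\langle v,x_t\rangle$. The error in Lemma 2 is at most $1$.

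Take $u=(\varepsilon/\mu)v$. By (5), the regret before the window is at least $-3\varepsilon^2W_0/(2\mu)$. The expected regret in a window round is at least $\mathbb E(\mu y_t-\varepsilon)^2/(2\mu)$. With sums over the window, it follows that
$$\mathbb E_\mu\sum_tw_t(\mu y_t-\varepsilon)^2\le4A+3\varepsilon^2W_0\le\varepsilon^2W/20. \tag{15}$$
By Markov's inequality and the triangle inequality, the event
$$E_\mu=\Big\{\frac\varepsilon{2\mu}\le\Big(\frac1W\sum_tw_ty_t^2\Big)^{1/2}\le\frac{3\varepsilon}{2\mu}\Big\}$$
has $P_\mu(E_\mu)\ge4/5$. These events are pairwise disjoint. Inequality (15) also gives
$$\mathbb E_\mu\sum_t\mu^2y_t^2\le CA. \tag{16}$$

*A common reference law.* Given $v$, the only feedback that depends on $\mu$ is the scalar $\mu y_t+\xi_t$ in each window round. Let $\bar P$ be the law of the run in which these scalars are instead independent, with density
$$\bar\psi=(1-1/n)\psi+(4n)^{-1}\mathbf 1_{[-2,2]}.$$

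Write $\zeta=[1-\xi^2]_+$ and $\psi_\theta=\psi(\cdot-\theta)$. On $[-2,2]$ we have
$$|\psi_\theta-\psi|\le C|\theta|(\zeta^3+|\theta|^3),\qquad|\psi-\bar\psi|\le C/n,\qquad\bar\psi\ge c(\zeta^4+1/n).$$
For $|\theta|\le n^{-1/6}$, these bounds yield
$$\mathrm{KL}(\psi_\theta\|\bar\psi)\le\int\frac{(\psi_\theta-\bar\psi)^2}{\bar\psi}\le C\theta^2(1+n\theta^6)+\frac Cn\le C\Big(\theta^2+\frac1n\Big).$$
The chain rule and (16) give $\mathrm{KL}(P_\mu\|\bar P)\le CA$ for every modulus considered.

By disjointness, some modulus has $\bar P(E_\mu)\le1/(c\log H)$. The data-processing inequality for this event gives
$$\tfrac45\log(c\log H)\le\mathrm{KL}(P_\mu\|\bar P)+\log2\le CA .$$
Hence $A\ge c\log\log H$. ∎
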